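# A Short Proof that Dilated Noise Schedules Recover Gaussian Mixtures in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-dilated noise schedules let the probability flow ODE sample a two-mode Gaussian mixture (GM) in dimension $d$ with $\Theta_d(1)$ Euler steps. Aranguri, Biroli, Mézard and Vanden-Eijnden (2025) showed this by describing the $d\to\infty$ limit of the sampler, in which a first phase sets the weights of the modes and a second phase sets their variance. Here we give a short, self-contained proof of their theorem for the variance preserving (VP) schedule. It rests on one exact identity for an Euler step, obtained by Gaussian regression. The identity expresses the standard deviation through a product of cosines and turns the second phase into a telescoping sum. It also gives the limiting mode weight in closed form and proves the companion theorem for the variance exploding (VE) schedule.

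## 1 Introduction

A flow-based generative model turns Gaussian noise into data by integrating an ODE. Even when the velocity field is known exactly, the samples depend on where the time steps are placed. In high dimension, the mode of a sample and its fluctuations within that mode are decided at very different noise levels, and a uniform grid of fixed size can miss one of them.

Aranguri et al. (2025) analyze this effect for a GM with weights $p,1-p$ and variance $\sigma^2$. Their Theorem 1 states that a piecewise linear time dilation lets the VP sampler recover both parameters with a number of steps independent of $d$, and it identifies the limiting dynamics. Their Theorem 2 does the same for VE. The proofs expand the velocity field in each phase and then recognize the limiting ODEs as probability flows of auxiliary interpolants.

We simplify the Euler scheme exactly, before any limit is taken. Specifically:

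- One regression identity (Lemma 1) describes every step, for any grid, dimension and initial variance. It takes the place of the formula for the velocity field and of its expansions.
- The variance in both phases is read off from a product of cosines, with no ODE to solve.
- The second phase telescopes. For VP the limiting magnetization is the straight line $\pm(2t-1)$, and its sign is explicit for every value of the dilation parameter.
- The only differential equation we analyze is the scalar equation $y'=\tanh(h+\lambda y)$, which has an explicit first integral. No theorem about probability flows is used.

We prove both GM theorems in full. The Curie–Weiss extension in the same paper is not treated here.

## 2 Related work

Biroli and Mézard (2023) and Biroli et al. (2024) identify the speciation time, at which a trajectory commits to a mode. The dilations and theorems below are due to Aranguri et al. (2025). From their proof we keep the splitting into the direction of the means and its orthogonal complement, and the observation that the magnetization keeps its sign. Their proof of Theorem 1 also uses three transport lemmas derived from Albergo et al. (2023), and it replaces $\tanh$ by a sign on an event that becomes likely as the dilation parameter grows. Their proof of Theorem 2 adds a two-term expansion in $\sqrt d$. The present proof needs none of these steps. Aranguri and Insulla (2024) give a version of the VP theorem for the undiscretized ODE, starting from transport lemmas of the same kind.

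Reading a sampling step as a conditional expectation is an idea found in Delbracio and Milanfar (2023) and Heitz et al. (2023). Salimans and Ho (2022) parametrize such steps by angles. For a single Gaussian target, Zhang (2026, Appendix E) computes the one-step ratio of numerical to exact standard deviation, which is our cosine in algebraic form, and Levy and Elad (2026) give a product formula for the midpoint rule. We use this Gaussian factor to normalize the iterates for the mixture, which removes the linear part of the dynamics.

That scalar flows preserve quantiles is classical. Bozorgnia (2026) uses this to locate the basins of the exact flow for two atoms. Chen et al. (2025) design schedules for the scalar mixture by minimizing an averaged squared Lipschitz constant, and Li et al. (2025) prove dimension-free bounds for a stochastic sampler on Gaussian mixtures. These results concern other samplers or criteria and do not describe the limits studied here.

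## 3 Results

### 3.1 Set up

Let $p\in[0,1]$, $\sigma>0$, and $r\in\mathbb R^d$ with $|r|^2=d$. We allow $\sigma$ to depend on $d$ if it has a finite positive limit, which is then the value meant in limiting formulas. The data and the interpolant are

$$a\sim p\,\mathcal N(r,\sigma^2\mathrm{Id})+(1-p)\,\mathcal N(-r,\sigma^2\mathrm{Id}),\qquad I_\tau=c(1-\tau)z+\tau a,$$

where $z\sim\mathcal N(0,\mathrm{Id})$ is independent of $a$. The choice $c=1$ is **VP** and $c=\sqrt d$ is **VE**. We set $h=\frac12\log\frac p{1-p}\in[-\infty,\infty]$, write $\Phi$ for the standard normal distribution function, and let $x^\perp=x-(r\cdot x)r/d$.

The probability flow ODE has velocity $b_\tau(x)=\mathbb E[a-cz\mid I_\tau=x]$. Its Euler scheme on a grid $0=\tau_0<\dots<\tau_N=1$, with $N\ge2$, is

$$x_{k+1}=x_k+(\tau_{k+1}-\tau_k)\,b_{\tau_k}(x_k),\qquad x_0=c\,\xi,\quad \xi\sim\mathcal N(0,\mathrm{Id}).\tag{1}$$

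Consider the plane vectors $u_k=(c(1-\tau_k),\,\sigma\tau_k)$. They turn from the horizontal axis to the vertical one, so the angles $\varphi_k$ between $u_k$ and $u_{k+1}$ are positive and sum to $\pi/2$. Define

$$\gamma_k=\prod_{j<k}\cos\varphi_j>0,\qquad s_k=\gamma_k|u_k|.$$

**Lemma 1** (One Euler step). *The ratio $\tau_k/s_k$ is strictly increasing in $k$, and*

$$\frac{x_{k+1}}{s_{k+1}}=\frac{x_k}{s_k}+\Big(\frac{\tau_{k+1}}{s_{k+1}}-\frac{\tau_k}{s_k}\Big)T_k\,r,\qquad T_k=\tanh\Big(h+\frac{\tau_k\,r\cdot x_k}{|u_k|^2}\Big).\tag{2}$$

Thus $x_k/s_k$ starts at $\xi$ and moves only along $r$. In particular,

$$x_k^\perp=s_k\,\xi^\perp\sim\mathcal N(0,s_k^2\,\mathrm{Id}_{d-1}).\tag{3}$$

Along $r$, in the variables $Y_k=r\cdot x_k/(\sqrt d\,s_k)$ and $\lambda_k=\sqrt d\,\tau_k/s_k$, identity (2) reads

$$Y_{k+1}=Y_k+(\lambda_{k+1}-\lambda_k)\tanh(h+\gamma_k^2\lambda_kY_k),\qquad Y_0=\zeta:=\frac{r\cdot\xi}{\sqrt d}\sim\mathcal N(0,1).\tag{4}$$

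### 3.2 Time dilated interpolants

Fix $\kappa>0$ and let $d>\kappa^2$. Each dilation $\tau(t)$ is continuous, is affine on $[0,\frac12]$ and on $[\frac12,1]$, and has $\tau(0)=0$ and $\tau(1)=1$. As in Aranguri et al. (2025), each phase receives half of the steps. So $\Delta t=1/(2n)$, and the Euler scheme for the dilated ODE is (1) with $\tau_k=\tau(k\Delta t)$. Appendix C covers the other grid conventions. We write

$$X_t^{\Delta t}=x_{\lfloor 2nt\rfloor},\qquad \sigma_t^{\Delta t,d}=s_{\lfloor 2nt\rfloor},\qquad \operatorname{Lim}=\lim_{\Delta t\to0}\ \lim_{d\to\infty}.$$

By (4), $r\cdot X_t^{\Delta t}$ is a deterministic function of $\zeta$. We use the same $\zeta$ for all $d$ and $n$. The limits below then hold almost surely, and hence also for the joint laws at finitely many times.

**Dilated Variance Preserving.** Take $c=1$ and $\tau(\frac12)=\kappa/\sqrt d$.

**Theorem 1** (Dilated VP recovers $p$ and $\sigma^2$). *For all $t$, $(X_t^{\Delta t})^\perp\sim\mathcal N\big(0,(\sigma_t^{\Delta t,d})^2\mathrm{Id}_{d-1}\big)$.*

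**First phase:** *For $t\in[0,\frac12]$, $\operatorname{Lim}\sigma_t^{\Delta t,d}=1$. The limit $\mu_t=\operatorname{Lim}\,r\cdot X_t^{\Delta t}/\sqrt d$ exists and solves*

$$\dot\mu_t=2\kappa\tanh(h+2\kappa t\mu_t),\qquad\mu_0\sim\mathcal N(0,1),$$

*and $\mu_{1/2}\sim p\,\mathcal N(\kappa,1)+(1-p)\,\mathcal N(-\kappa,1)$.*

**Second phase:** *For $t\in[\frac12,1]$,*

$$\operatorname{Lim}\sigma_t^{\Delta t,d}=\sqrt{(2-2t)^2+(2t-1)^2\sigma^2}.$$

*The limit $M_t=\operatorname{Lim}\,r\cdot X_t^{\Delta t}/d$ exists and equals $(2t-1)\operatorname{sgn}(h+\kappa\mu_{1/2})$. On $(\frac12,1)$ it solves*

$$\dot M_t=\frac{\big(-(1-t)+\sigma^2(t-\frac12)\big)M_t+(1-t)\operatorname{sgn}(M_t)}{(1-t)^2+\sigma^2(t-\frac12)^2}.\tag{5}$$

*Finally, $M_1\sim p^\kappa\delta_1+(1-p^\kappa)\delta_{-1}$, where*

$$p^\kappa=p\,\Phi\Big(\frac h\kappa+\kappa\Big)+(1-p)\,\Phi\Big(\frac h\kappa-\kappa\Big)\ \longrightarrow\ p\quad\text{as }\kappa\to\infty.\tag{6}$$

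This is Theorem 1 of Aranguri et al. (2025), with closed forms for $M_t$ and $p^\kappa$ added.

**Dilated Variance Exploding.** Take $c=\sqrt d$ and $\tau(\frac12)=1-\kappa/\sqrt d$.

**Theorem 2** (Dilated VE recovers $p$ and $\sigma^2$). *For all $t$, $(X_t^{\Delta t})^\perp\sim\mathcal N\big(0,(\sigma_t^{\Delta t,d})^2\mathrm{Id}_{d-1}\big)$, and $M_t=\operatorname{Lim}\,r\cdot X_t^{\Delta t}/d$ exists and is continuous in $t$.*

**First phase:** *For $t\in[0,\frac12]$, $\operatorname{Lim}\sigma_t^{\Delta t,d}/\sqrt d=1-2t$. On $[0,\frac12)$,*

$$\dot M_t=\frac{-M_t+\tanh\big(h+\frac{2tM_t}{(1-2t)^2}\big)}{\frac12-t},\qquad M_0\sim\mathcal N(0,1),\tag{7}$$

*and $M_{1/2}\sim p\,\delta_1+(1-p)\,\delta_{-1}$.*

**Second phase:** *For $t\in[\frac12,1]$, $M_t=M_{1/2}$ and*

$$\operatorname{Lim}\sigma_t^{\Delta t,d}=\kappa\sqrt{\frac{\kappa^2(2-2t)^2+\sigma^2}{\kappa^2+\sigma^2}}.$$

*At $t=1$ this tends to $\sigma$ as $\kappa\to\infty$.*

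In each theorem, the error left at finite $\kappa$ comes from a single Euler step. For VP it is the first step after $t=\frac12$, which sends the sample to its most probable mode and so replaces $p$ by $p^\kappa$. For VE it is the last step before $t=\frac12$. There $u_k$ turns by $\arctan(\sigma/\kappa)$ in the limit, and the standard deviation is reduced by the cosine of that angle.

### 3.3 Connection with score-based diffusion models

The proof of Lemma 1 uses the Euler step only through the formula $x\mapsto\mathbb E[I_{\tau_{k+1}}\mid I_{\tau_k}=x]$. For a general interpolant $c\alpha_\tau z+\beta_\tau a$, with $\alpha$ decreasing from $1$ to $0$ and $\beta$ increasing from $0$ to $1$, this map is the DDIM step of Song et al. (2021). The lemma therefore holds for DDIM, with $u_k=(c\alpha_{\tau_k},\sigma\beta_{\tau_k})$ and with $\beta_{\tau_k}$ in place of $\tau_k$.

## A General results

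**Proof of Lemma 1.** Write $a=\eta r+\sigma w$, where $\eta=\pm1$, $\mathbb P(\eta=1)=p$, and $w$ is an independent standard Gaussian vector. The vectors

$$G_k=I_{\tau_k}-\tau_k\eta r=c(1-\tau_k)z+\sigma\tau_kw$$

are centered, jointly Gaussian and independent of $\eta$, with $\operatorname{Cov}(G_j,G_k)=(u_j\cdot u_k)\,\mathrm{Id}$. Since

$$\frac{u_k\cdot u_{k+1}}{|u_k|^2}=\frac{|u_{k+1}|\cos\varphi_k}{|u_k|}=\frac{s_{k+1}}{s_k},$$

the difference $G_{k+1}/s_{k+1}-G_k/s_k$ is uncorrelated with $G_k$. It is therefore independent of $(\eta,G_k)$, and so of $I_{\tau_k}$. Hence

$$\mathbb E\Big[\frac{I_{\tau_{k+1}}-\tau_{k+1}\eta r}{s_{k+1}}-\frac{I_{\tau_k}-\tau_k\eta r}{s_k}\ \Big|\ I_{\tau_k}=x\Big]=0.$$

Evaluate this at $x=x_k$. Because $I_\tau$ is affine in $\tau$, the conditional mean of $I_{\tau_{k+1}}$ is the Euler update $x_{k+1}$. By Bayes' rule the conditional odds of $\eta=1$ are $\exp(2h+2\tau_k\,r\cdot x_k/|u_k|^2)$, so the conditional mean of $\eta$ is $T_k$. This proves (2). Finally, $\sigma\tau_k/s_k=\sin(\varphi_0+\dots+\varphi_{k-1})/\gamma_k$ is strictly increasing. ∎

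If $p\in\{0,1\}$, then $T_k\equiv2p-1$ and (2) sums to $x_k=s_k\xi+(2p-1)\tau_kr$. Both theorems then follow by substituting the limits of $s_k$ found in Appendix B, which do not depend on $p$. From now on $0<p<1$.

**Lemma 2** (The scalar flow). *Let $y$ solve $y'(\lambda)=\tanh(h+\lambda y(\lambda))$ for $\lambda\ge0$, with $y(0)=\zeta$. Then*

$$p\,\Phi(y(\lambda)-\lambda)+(1-p)\,\Phi(y(\lambda)+\lambda)=\Phi(\zeta),\tag{8}$$

*and $y(\lambda)\sim p\,\mathcal N(\lambda,1)+(1-p)\,\mathcal N(-\lambda,1)$. The Euler iterates for this equation are strictly increasing in $\zeta$. On each interval $[0,L]$ they converge uniformly to $y$ as the mesh tends to zero.*

**Proof.** Let $A=p\,\Phi'(y-\lambda)$ and $B=(1-p)\,\Phi'(y+\lambda)$. Then $A/B=e^{2(h+\lambda y)}$, so $y'=(A-B)/(A+B)$. The left side of (8) thus has derivative $A(y'-1)+B(y'+1)=0$, which proves (8). As $\Phi(\zeta)$ is uniform, (8) gives the law of $y(\lambda)$.

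Each Euler map $x\mapsto x+\delta\tanh(h+\lambda x)$ is strictly increasing. On $[0,L]$ the field is $L$-Lipschitz in $y$, and $|y''|\le C:=|\zeta|+2L$. For steps $\delta_k$ the errors therefore obey $e_{k+1}\le(1+L\delta_k)e_k+C\delta_k^2$, which gives $e_k\le CLe^{L^2}\max_j\delta_j$. ∎

Let $m_k=r\cdot x_k/d$. A bar denotes the limit as $d\to\infty$, with $\zeta$ and $n\ge2$ fixed.

**Lemma 3** (Telescoping). *Suppose that $\tau_k$, $s_k$ and $|u_k|$ have finite positive limits for all $k\ge\ell$, and that $m_\ell$ has a finite nonzero limit, of sign $\varepsilon$. Then for all $k\ge\ell$,*

$$\bar m_k=\varepsilon\bar\tau_k+\frac{\bar s_k}{\bar s_\ell}\,(\bar m_\ell-\varepsilon\bar\tau_\ell).$$

**Proof.** If $\varepsilon\bar m_k>0$, then $T_k=\tanh(h+d\,\tau_km_k/|u_k|^2)\to\varepsilon$, and (2) gives

$$\frac{\bar m_{k+1}}{\bar s_{k+1}}-\frac{\bar m_k}{\bar s_k}=\varepsilon\Big(\frac{\bar\tau_{k+1}}{\bar s_{k+1}}-\frac{\bar\tau_k}{\bar s_k}\Big).$$

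The bracket is nonnegative, so $\varepsilon\bar m_{k+1}>0$. By induction the display holds at every step from $\ell$ on, and we sum it. ∎

## B Dilated interpolants recover $p$ and $\sigma^2$ for the GM

In both theorems, the Gaussian law of the orthogonal component is (3).

**Proof of Theorem 1.**

**Variance.** The vector $u=(1-\tau,\sigma\tau)$ turns at angular speed $\sigma/|u|^2\le\sigma+\sigma^{-1}$, and $\tau_{k+1}-\tau_k\le1/n$. So each angle is at most $(\sigma+\sigma^{-1})/n$. As the angles sum to $\pi/2$,

$$0\le1-\gamma_k\le\frac12\sum_j\varphi_j^2\le\frac{\pi(\sigma+\sigma^{-1})}{4n}\qquad\text{for every }d>\kappa^2.$$

We have $\bar\tau_k=\max(k/n-1,0)$, so $|u_k|$ and $s_k$ have finite positive limits. By the bound above, $\operatorname{Lim}\sigma_t^{\Delta t,d}$ is the value of $|u|$ at $\tau=\max(2t-1,0)$. This is the claim in both phases.

**First phase.** For $k\le n$ we have $\bar\gamma_k=\bar s_k=1$ and $\bar\lambda_k=\kappa k/n$. By (4), the $\bar Y_k$ are the Euler iterates of Lemma 2 with step $\kappa/n$. Since $r\cdot x_k/\sqrt d=s_kY_k$, we get $\mu_t=y(2\kappa t)$. This gives the ODE for $\mu_t$ and the law of $\mu_{1/2}$.

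**Second phase.** Let $\theta_n=\bar T_n=\tanh(h+\kappa\bar Y_n)$ and $\varepsilon_n=\operatorname{sgn}\theta_n$. Since $\theta_n$ is strictly increasing in $\zeta$, it is almost surely nonzero. We have $\bar m_n=\bar\tau_n=0$ and $\bar\tau_{n+1}=1/n$, so (2) gives $\bar m_{n+1}=\theta_n/n$. Lemma 3 with $\ell=n+1$ yields, for $k>n$,

$$\bar m_k=\varepsilon_n\Big(\frac kn-1\Big)+\frac{\bar s_k}{\bar s_{n+1}}\cdot\frac{\theta_n-\varepsilon_n}{n}.$$

The last term is $O(1/n)$, because $\bar s_k\le\max(1,\sigma)$ and $\bar s_{n+1}=1-1/n$. Also $\bar Y_n\to\mu_{1/2}$, and $h+\kappa\mu_{1/2}\ne0$ almost surely. Thus $\varepsilon_n=S:=\operatorname{sgn}(h+\kappa\mu_{1/2})$ for all large $n$, and

$$M_t=(2t-1)S.$$

With this $M_t$, the numerator in (5) equals $2S\big[(1-t)^2+\sigma^2(t-\frac12)^2\big]$, so (5) holds. Finally $M_1=S$, and the law of $\mu_{1/2}$ shows that $\mathbb P(S=1)=\mathbb P(\mu_{1/2}>-h/\kappa)$ is given by (6). ∎

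**Proof of Theorem 2.**

**Variance.** For $k<n$ we have $u_k/\sqrt d\to(1-k/n,\,0)$. For $k\ge n$ we have $u_k\to(\kappa(2-k/n),\,\sigma)$. Therefore

$$\bar\varphi_k=0\ \ (k<n-1),\qquad\cos\bar\varphi_{n-1}=\frac{\kappa}{\sqrt{\kappa^2+\sigma^2}},\qquad\bar\varphi_k\le\frac{\kappa}{\sigma n}\ \ (k\ge n).$$

The product of the last $n$ limiting cosines is at least $1-\kappa^2/(2\sigma^2n)$, so it tends to $1$. Both variance claims now follow from $s_k=\gamma_k|u_k|$.

**First phase.** For $k<n$ we have $\bar\gamma_k=1$ and $\bar\lambda_k=k/(n-k)$. By (4), the $\bar Y_k$ are the Euler iterates of Lemma 2 on this grid, whose mesh tends to zero on bounded intervals. Since $\bar m_k=(1-k/n)\bar Y_k$,

$$M_t=(1-2t)\,y\Big(\frac{2t}{1-2t}\Big)\qquad\text{for }t<\tfrac12.$$

Differentiating gives (7).

It remains to treat $t=\frac12$. Let $S=\operatorname{sgn}(\Phi(\zeta)-(1-p))$, which has law $p\,\delta_1+(1-p)\,\delta_{-1}$. We take $S=1$, as the other case follows by changing the signs of $\zeta$, $h$ and $y$. By (8),

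$$p\,\Phi(y(\lambda)-\lambda)\ge\Phi(\zeta)-(1-p)>0,$$

so $y(\lambda)-\lambda$ is bounded below. It is at most $\zeta$, because $y'\le1$. Hence $M_t\to1$ as $t\uparrow\frac12$.

The scheme has the same limit at $t=\frac12$. Since $s_{n-1}\to\infty$, $\bar s_n=\kappa$ and $\bar\tau_n=1$, identity (2) gives

$$\bar m_n=\bar T_{n-1}=\tanh\big(h+(n-1)\bar Y_{n-1}\big).$$

Choose $L>|h|$ such that $y>2$ on $[L,L+1]$. By Lemma 2, for large $n$ some grid point $\bar\lambda_j$ in this interval has $\bar Y_j>1$. From then on $h+\bar\lambda_k\bar Y_k>0$ and the iterates increase, so $\bar Y_{n-1}>1$. Thus $\bar m_n\to1$, that is, $M_{1/2}=S$.

**Second phase.** The limit $\bar m_n$ is strictly increasing in $\zeta$, so it is almost surely nonzero and Lemma 3 applies with $\ell=n$. For $k\ge n$ we have $\bar\tau_k=1$ and $\bar s_k\le\bar s_n$. For large $n$ the sign of $\bar m_n$ is $S$, so $|\bar m_k-S|\le|\bar m_n-S|\to0$. Hence $M_t=S$ on $[\frac12,1]$. ∎

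## C Other grid conventions

This appendix is not needed for the proofs above. Let $\Delta t=1/N$, $\tau_k=\tau(k/N)$ and $n=\lfloor N/2\rfloor$. Suppose that the step from $n$ to $n+1$ uses the first-phase slope of $\tau$. This happens if $N$ is odd, or if $N$ is even and $\dot\tau(\frac12)$ is read as a left derivative.

For VP, the first-phase argument then runs for one more step. As $d\to\infty$, it gives $x_{n+1}^\perp=(1+o(1))\,\xi^\perp$ with a deterministic factor, and $r\cdot x_{n+1}/\sqrt d\to v_N$. Here $v_N\neq0$ almost surely, and $v_N\to\mu_{1/2}$ as $N\to\infty$.

All later steps obey (2), with $0<\bar\tau_{n+1}\le2/N$ and $\bar s_{n+1}=1-\bar\tau_{n+1}$, so the variance limits are unchanged. Moreover $\bar m_{n+1}=0$ and $\bar T_{n+1}=\varepsilon:=\operatorname{sgn}v_N$. One step of (2) gives $\varepsilon\bar m_{n+2}>0$, and Lemma 3 then gives

$$\bar m_k=\varepsilon\bar\tau_k-\varepsilon\,\bar\tau_{n+1}\,\bar s_k/\bar s_{n+1}=\varepsilon\bar\tau_k+O(1/N).$$

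So Theorem 1 holds along these grids too, with the closed forms replaced by

$$M_t=(2t-1)\operatorname{sgn}\mu_{1/2},\qquad p^\kappa=p\,\Phi(\kappa)+(1-p)\,\Phi(-\kappa).$$

The value of $p^\kappa$ depends on the convention, but it tends to $p$ under each of them.

For VE, the grid must contain $t=\frac12$. If $N$ is odd, the step across $\frac12$ multiplies $x_n^\perp$ by a factor tending to $-1$, while its standard deviation is still of order $\sqrt d$. The later factors have positive limits, so the variance in the second phase diverges with $d$.
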